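# AGREEMENT OF TWO NEAREST NEIGHBOR ESTIMATES OF A MODE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Consider a sample $X_1,\dots,X_n$ from a density $f$ on the line, and let $r_k(z)$ be the distance from $z$ to its $k$th closest observation, where $k=k(n)$. The density estimate $\hat f_n$ of Loftsgaarden and Quesenberry [7] is proportional to $1/r_k$. Moore and Henrichon [8] build a step function $f_n^*$ from its values at the observations, and so obtain two estimates of the mode. The first, $\hat\theta$, minimizes $r_k$ over the line. It is the midpoint of the shortest interval holding $k$ observations, studied by Venter [15]. The second, $\theta^*$, minimizes $r_k$ over the observations only. The shortest interval has observations very near its midpoint, so one expects $\theta^*$ to be one of them. We ask whether this is so.

Assume that $f$ is Lipschitz with a unique nondegenerate mode, that $k\to\infty$, and that $k=o(n)$. Say that the estimates *agree* if their distance is negligible compared with the length of the shortest interval. We find the limiting probability of agreement as an explicit function of $\lim k/\log n$. It equals $\log 2$ when $k=o(\log n)$. It equals 1 exactly when $k/\log n\to\infty$, which is the condition used in [8] for uniform consistency. When $k/\log n$ has a finite limit, we also find the limit law of the normalized ratio of the heights of $\hat f_n$ and $f_n^*$.

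In $R^d$, under the same assumptions, agreement in probability holds if and only if $k/(\log n)^d\to\infty$. If $d\ge2$ and $k=o((\log n)^d)$, the two estimates are asymptotically *independent*, and with probability tending to 1 they have none of their $k$ neighbors in common. This range includes values of $k$ for which $\hat f_n$ is uniformly consistent [5].

The closest earlier comparison is that of Abraham, Biau and Cadre [1]. They give sufficient conditions for the maximizers of a smooth kernel estimate over the sample and over $R^d$ to be equivalent. Dasgupta and Kpotufe [4] obtain rates of convergence for $\theta^*$. The minimum of $r_k$ over the sample is a threshold radius for the maximum degree of a random geometric graph ([11], Chapter 6). Müller [9] and Otsuka [10] prove Gumbel laws in that setting for degrees between the orders $\log n$ and $(\log n)^d$. These laws concern the sample extreme alone, and do not compare it with the unrestricted one.

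**2. The results.** Let the observations be independent with density $f$ and distribution $F$ on $R^d$. Write $B(z,s)$ for a closed Euclidean ball, $v$ for the volume of $B(0,1)$, and $N(A)$ for the number of observations in $A$. An observation counts as its own closest neighbor. Order balls by radius, breaking ties by the lexicographic order of their centers.

Let $\hat B=B(\hat\theta,\hat r)$ be the first ball holding at least $k$ observations. Let $B^*=B(\theta^*,r^*)$ be the first such ball centered at an observation. On the line, $r^*/\hat r=\max\hat f_n/\max f_n^*$.

We assume throughout that $k\to\infty$ and $k/n\to0$, that $f$ is Lipschitz on $R^d$, and that $f$ attains its maximum $M$ at a single point $\theta$. Near $\theta$, $f$ is to be twice continuously differentiable with negative definite Hessian.

**Theorem 1.** *Let $d=1$ and $k/\log n\to\beta\in[0,\infty)$. Define $a\in[0,1)$ by $a-1-\log a=1/\beta$, with $a=0$ if $\beta=0$, and put $q=(a^2+4)^{1/2}$. For every $0<\epsilon<1$, both $P[|\hat\theta-\theta^*|\le\epsilon\hat r]$ and $P[\hat B\cap B^*\ne\emptyset]$ converge to*

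$$\pi(a)=2\int_0^{1/q}\frac{1+(2+3a)t}{\{1+(2-a)t\}^2(1+at)}\,dt<1. \tag{2.1}$$

*Moreover, with $h_\alpha(t)=\cosh qt+(\alpha/q)\sinh qt$,*

$$P[\tfrac12k(r^*/\hat r-1)>t]\to\{h_a(t)h_{2-a}(t)\}^{-1},\qquad t>0. \tag{2.2}$$

Here $\pi(0)=\log2$, and $\pi(a)\to1$ as $a\to1$. For $k\sim\log n$ the limit (2.1) is about $0.75$.

**Theorem 2.** *Let $d\ge1$.*

(a) *If $k/(\log n)^d\to\infty$, then $|\hat\theta-\theta^*|/\hat r\to0$ in probability.*

(b) *If $k/(\log n)^d$ is bounded, then $\liminf P[\hat B\cap B^*=\emptyset]>0$.*

(c) *If $d\ge2$ and $k/(\log n)^d\to0$, then $P[\hat B\cap B^*=\emptyset]\to1$, and the total variation distance between the law of $(\hat\theta,\theta^*)$ and the product of its marginals tends to 0.*

The statements hold along subsequences as well, so by (b) the condition in (a) is necessary. For $d\ge2$ and $k$ of exact order $(\log n)^d$, we do not identify a limiting probability.

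**3. Estimates for a Poisson sample.** Positive constants $c,C$ depend only on $f$, $d$, the sequence $k(n)$ and any subscripts shown. The sign $\asymp$ means that a ratio lies between two such constants. "With high probability" means with probability tending to 1.

We quote two inequalities for Vapnik–Chervonenkis classes. First, with probability at least $1-1/n$,

$$|N(A)^{1/2}-\{nF(A)\}^{1/2}|\le C(\log n)^{1/2} \tag{3.1}$$

for all balls and all differences of two balls ([2], Theorem 5.1). Second, for $j$ independent points with any common law, the largest deviation of the count in a ball from its mean exceeds $tj^{1/2}$ with probability at most $Ce^{-t^2}$ ([14], Theorem 2.14.9).

For a Poisson process with mean measure $\mu$, let $D(A)$ be the supremum over balls $B$ of $|N(B\cap A)-\mu(B\cap A)|$. This is at most $|N(A)-\mu(A)|$ plus the largest deviation from the conditional mean given $N(A)$. The second inequality and Schwarz's inequality therefore give

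$$Ee^{tD(A)}\le C\exp\{Ct^2\mu(A)\},\qquad0<t\le2. \tag{3.2}$$

We also use Mecke's formula ([6], Chapter 4). It says that an expected sum over points, or tuples of distinct points, of a Poisson process is found by adjoining those points to the process and integrating against the intensity.

For the rest of this section let $k\le(\log n)^{2d+2}$. We may then take the sample size to be Poisson with mean $n$. Indeed, let $m\le k$ be given, and compare nested samples whose sizes differ from $n$ by at most $n^{2/3}$. In the larger sample, $\hat B$, $B^*$ and the first ball holding $k+m$ observations each hold $O(k)$ points. By exchangeability they miss the extra points with high probability, and they are then the same for both samples. Conditioning on the size shows that (3.1) still holds with high probability.

Put $L=\min(k,\log n)$. Let $\Pi_\lambda$ be Poisson with mean $\lambda$, and define

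$$p(\lambda)=P[\Pi_\lambda\ge k],\qquad I(\lambda)=k\log(k/\lambda)-k+\lambda,\qquad\lambda(x,s)=nvs^df(x).$$

In the range

$$k^{1/2}-\lambda^{1/2}\asymp L^{1/2}, \tag{3.3}$$

comparison with geometric series gives $p(\lambda)\asymp(k/L)^{1/2}P[\Pi_\lambda=k]$. Hence

$$p(\lambda)\asymp L^{-1/2}e^{-I(\lambda)},\qquad\frac{d\log p}{d\log\lambda}=\frac{kP[\Pi_\lambda=k]}{p(\lambda)}\asymp(kL)^{1/2}. \tag{3.4}$$

Call $s$ *admissible* if $n^{-2}\le p(\lambda(\theta,s))\le n^{-1/2}$, and let $\bar s$ be the largest admissible radius. For admissible $s$ and $\lambda=\lambda(\theta,s)$, we have $\lambda<k$ and, by Stirling's formula, $I(\lambda)\asymp\log n$. It follows that $s=n^{-1/d+o(1)}$. Also (3.3) holds, since $(k^{1/2}-\lambda^{1/2})^2\asymp\min(k,I(\lambda))$.

For a large constant $C_0$ let

$$G=\{x:\ f(x)\ge n^{-1/(2d)},\ \ 1-(f(x)/M)^{1/2}\le C_0(k^{-1}\log n)^{1/2}\}.$$

Then $\lambda(x,s)$ satisfies (3.3) uniformly for $x\in G$ and admissible $s$.

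Only $G$ matters: with high probability, no ball of radius at most $\bar s$ holding $k$ points has its center within $\bar s$ of a point $x\notin G$. If $f(x)<n^{-1/(2d)}$, such a ball yields an observation with $k-1$ others within $2\bar s$, in a region where $f\le2n^{-1/(2d)}$. The expected number of these observations is at most $n(Ckn^{-1/(2d)})^{k-1}\to0$. If $x$ violates the other condition, the ball has $(nF)^{1/2}\le k^{1/2}-C_0(\log n)^{1/2}+o(1)$, which (3.1) excludes.

For $x\in G$ we have $f/f(x)=1+O(n^{-1/(3d)})$ on $B(x,20\bar s)$. On this ball the likelihood ratio to the process of constant intensity $nf(x)$ is $1+o(1)$, unless there are more than $(\log n)^{2d+4}$ points. We may thus compute probabilities of events in the ball at constant intensity, with a factor $1+o(1)$ and an error $O(n^{-10})$. Since $G$ has volume at most $n^{1/(2d)}$, these errors are negligible in all integrals below, and we omit them.

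Define $\Psi(s)=s^{-d}\int_Gp(\lambda(x,s))\,dx$. For admissible $s$,

$$ck^{-d}p(\lambda(\theta,s))\le s^d\Psi(s)\le p(\lambda(\theta,s))/M,\qquad\frac{d\log\Psi}{d\log s}\asymp(kL)^{1/2}. \tag{3.5}$$

The lower bound comes from integrating over $B(\theta,1/k)$. The rest follows from (3.4), which shows in particular that $p(\lambda)/\lambda$ increases. Thus $\Psi$ takes any prescribed value of order $n^{o(1)}$ at exactly one admissible radius.

**Lemma 1.** *Consider a homogeneous Poisson process whose mean $\lambda$ per unit ball satisfies (3.3). Let $S(z)=\max\{N(B(y,1)):|y-z|\le1/L\}$. For $|z|\le10$ and $i=0,1,2$,*

$$P[S(0)\ge k-i,\ S(z)\ge k-i]\le C(k/\lambda)^ip(\lambda)e^{-cL|z|}. \tag{3.6}$$

*If $|z|\le\frac12$ and $u\le\frac14$, the further requirement $N(B(0,u))=0$ multiplies this bound by $\exp(-ku^d)$. If $\lambda\ge k/2$ and the event $\mathcal E$ depends only on the points in $A_0=\{|w|\le3/L\}\cup\{||w|-1|\le3/L\}$, then*

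$$P[S(0)\ge k,\ \mathcal E]\le Cp(\lambda)P[\mathcal E]^{1/2}. \tag{3.7}$$

PROOF. Let $\tau=\log(k/\lambda)$ and $W=\frac12\{S(0)+S(z)\}$. Let $g$ be the average of the indicators of $B(0,1)$ and $B(z,1)$, and $A$ the set of points within $1/L$ of the boundary of either ball. Then $\mu(A)\le C\lambda/L$, and $W=\int_{A^c}g\,dN+V$, where $V$ depends only on the points in $A$. Since all the balls involved have equal volume,

$$V\le N(A),\qquad V\le\int_Ag\,d\mu+D(A).$$

If $\tau>1$, then $L\asymp k$ and the first bound gives $Ee^{\tau V}\le C$. If $\tau\le1$, then $\tau^2\mu(A)\le C$, and we use the second bound, (3.2) and Jensen's inequality. In both cases $Ee^{\tau V}\le CE\exp(\tau\int_Ag\,dN)$. Therefore

$$Ee^{\tau(W-k)}\le Ce^{-\tau k}E\exp\Big(\tau\int g\,dN\Big)=C\exp\{-I(\lambda)-\kappa(k^{1/2}-\lambda^{1/2})^2\}, \tag{3.8}$$

where $\kappa\ge c|z|$ is the fraction of $B(0,1)$ lying outside $B(z,1)$. For $|z|>\frac12$, Markov's inequality and (3.4) now give (3.6), the factor $L^{1/2}$ being absorbed in the exponential.

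For $|z|\le\frac12$, the shell $J=\{\frac14<|w|<\frac13\}$ lies in $\{g=1\}\setminus A$. We have

$$P[N(J)=j]=e^{-\tau j}\,Ee^{\tau N(J)}\,P[\Pi=j],$$

with $\Pi$ Poisson of mean $\asymp k$. The last factor is at most $Ck^{-1/2}$, and $k^{1/2}(1-e^{-\tau})\ge cL^{1/2}$. Condition on the points outside $J$ and sum over $j$. For any event $\mathcal E$ determined outside $J$, this gives

$$P[W\ge k-i,\ \mathcal E]\le CL^{-1/2}E[e^{\tau(W-k+i)};\mathcal E].$$

With (3.8), this proves (3.6). Requiring $N(B(0,u))=0$ multiplies the expectation by exactly $\exp(-e^\tau\lambda u^d)=\exp(-ku^d)$. For (3.7), take $z=0$ and $A=A_0$, and use (3.2) in the bound $E[e^{\tau V};\mathcal E]\le(Ee^{2\tau V})^{1/2}P[\mathcal E]^{1/2}$. ∎

**Lemma 2.** *If $s$ is admissible and $\Psi(s)=n^{o(1)}$, then*

$$P[\hat r\le s]\le CL^d\Psi(s)+o(1),\qquad P[\hat r>s]\le\frac C{L^d\Psi(s)},\qquad P[r^*>s]\le\frac{C(k^{-1}+L^{-d})}{\Psi(s)}.$$

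PROOF. Let $S_s(x)=\max\{N(B(y,s)):|y-x|\le s/L\}$. Apart from an event of probability $o(1)$, $\hat r\le s$ implies that $\{x\in G:S_s(x)\ge k\}$ contains a ball of radius $s/L$. The expected volume of this set is at most $Cs^d\Psi(s)$ by (3.6). This gives the first bound.

Let $Z$ be the volume of $\{x\in G:N(B(x,s))\ge k\}$, and $Z^*$ the number of observations in that set. Counts in disjoint balls are independent, so (3.6) gives

$$EZ\asymp s^d\Psi(s),\qquad\operatorname{Var}Z\le C(s/L)^dEZ. \tag{3.9}$$

Since $P[\Pi_\lambda\ge k-1]\asymp(k/\lambda)p(\lambda)$, Mecke's formula and (3.6) with $i=2$ likewise give

$$EZ^*\asymp k\Psi(s),\qquad\operatorname{Var}Z^*\le C(1+kL^{-d})EZ^*.$$

Chebyshev's inequality yields the other two bounds. ∎

**4. Proof of Theorem 1.** Here $L\asymp k$. Define $s_0$ by $k\Psi(s_0)=1$, and put

$$\sigma=2s_0/k,\qquad\lambda_x=\lambda(x,s_0),\qquad b=2(1-a).$$

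By (3.5), $I(\lambda_\theta)\sim\log n$, so $\lambda_\theta/k\to a$. By (3.5) and Lemma 2, the event

$$s_0-\sigma T\le\hat r\le r^*\le s_0+\sigma T \tag{4.1}$$

has probability arbitrarily near 1 if $T$, and then $n$, is large. Fix $T$.

A *block* is an interval $[x-s,x+s]$ which has observations at both ends and holds exactly $k$ observations. Note that $r_k(z)$ is the minimum of $s+|z-x|$ over all blocks. Write $s=s_0+\sigma y$, and call the block *low* if $x\in G$ and $|y|\le T$. By Mecke's formula, low blocks have intensity in $(x,y)$ asymptotic to

$$2\sigma\{nf(x)\}^2P[\Pi_{\lambda(x,s)}=k-2]\sim(k/s_0)P[\Pi_{\lambda_x}=k]\exp\{2(1-\lambda_x/k)y\}.$$

At $y=0$ the integral over $G$ is $\asymp k\Psi(s_0)=1$. Passing to a subsequence, we may suppose that it tends to $\nu>0$. The answers will not depend on $\nu$. By (3.4) and (3.5), for each $\delta>0$ the region $f<(1-\delta)M$ contributes at most $Cke^{-c\delta k}\to0$. So the intensity in $y$ tends to $\nu e^{by}$, and in computing limits we may assume $\lambda_x/k\to a$.

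We first describe $r_k$ near a low block. Given the block, the $k-2$ inner points are uniform and the outer points form an independent Poisson process. Per length $\sigma$, their rates tend to 1 and $a$. We claim that for fixed $T'$, conditionally on the block,

$$P[r_k(z)\le s_0+\sigma T'\text{ for some }z\text{ with }R\sigma\le|z-x|\le10s_0]\le C_{T,T'}e^{-cR}+o(1). \tag{4.2}$$

To see this, take the union of the intervals $B(z,s_0+\sigma T')$ over $j\sigma\le z-x\le(j+1)\sigma$. In units of $\sigma$, it omits a length $\min(j,k)+O(1)$ of the block and covers a length $\min(j,k)+O(1)$ outside it. It holds $k$ points only if the Poisson count gained is at least the binomial count lost. Since $a<1$, exponential bounds for these counts give probability at most $C_{T,T'}e^{-c\min(j,k)}$. Summing over $j$, on both sides of $x$, proves (4.2).

Now let $U_0<U_1<\cdots$ be the observations from the left end of the block onward, and $V_0<V_1<\cdots$ those from its right end onward. As $z$ moves right from $x$, $r_k(z)$ rises with slope 1 for a distance $(V_1-V_0)/2$. It then falls with slope $-1$ for a distance $(U_1-U_0)/2$, rises for $(V_2-V_1)/2$, and so on.

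Consequently $\{r_k(x+\sigma\,\cdot)-s\}/\sigma$ converges in law on compact sets to a zigzag path $\xi$ with independent, identically distributed halves. Each half starts at 0 by rising. Its rises and falls have independent exponential lengths with rates $2a$ and $2$, so it tends to infinity. (For $a=0$ it never falls.) The rescaled observations near $x$ converge jointly to a Poisson process of rate 1, independent of $\xi$.

Call a low block *leading* if $r_k\ge s$ on $B(x,4s_0)$, and define its *loss* by

$$\ell=\sigma^{-1}\big(\min\{r_k(X_i):|X_i-x|\le4s_0\}-s\big).$$

Fix $t\ge0$. For a one-sided zigzag started at a given height, consider

$$E[\exp(-\text{time spent at heights}\le t);\ \text{the path never falls to }0].$$

As a function of the starting height, call this $u$ if the path starts by rising and $w$ if it starts by falling. By the local convergence and (4.2), the conditional probability that the block is leading with $\ell>t$ tends to $u(0)^2$. The value for $t=0$ is the limiting probability that it is leading.

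On $(0,t)$ the Markov property gives

$$u'=(2a+1)u-2aw,\qquad w'=2u-3w,\qquad w(0)=0.$$

On $(t,\infty)$ it gives $u'=2a(u-w)$ and $w'=2(u-w)$. Both functions tend to 1 at infinity, so $\Phi=u-aw$ equals $1-a$ on $[t,\infty)$. On $(0,t)$ we find

$$\Phi''+b\Phi'=(2a+3)\Phi,\qquad\Phi(0)=\Phi'(0)=u(0).$$

Hence $1-a=\Phi(t)=u(0)e^{-bt/2}h_{2-a}(t)$. In the limit, then, a block is leading with probability $(1-a)^2$, and the loss of a leading block has the law

$$P[\ell>t]=e^{bt}/h_{2-a}(t)^2. \tag{4.3}$$

We show next that the pairs $(y,\ell)$ of the leading blocks are asymptotically Poisson. Cut the line into intervals of length $ks_0$. For a suitable translate of the cuts, the expected number of low blocks with midpoint within $7s_0$ of a cut is $O(1/k)$. Discard these blocks. The contributions of different intervals are then independent.

The expected numbers of low blocks in the intervals are uniformly $o(1)$, and their sum is bounded. Distinct leading blocks are almost surely disjoint. So Mecke's formula bounds the expected number of pairs of them in a common interval by the sum of the squares of these expectations, which is $o(1)$. The pairs $(y,\ell)$ therefore converge to a Poisson process with intensity $\nu(1-a)^2e^{by}dy$ on $[-T,T]$ and independent marks of law (4.3).

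Apply (4.2) with $R=k^{1/2}$. With high probability the midpoints of low blocks fall into groups of diameter $o(s_0)$, at least $10s_0$ apart. On (4.1), each group has exactly one leading block, its shortest. The point $\hat\theta$ belongs to the group with least $y$, and $\theta^*$ is within $2T\sigma$ of the group with least $y+\ell$. If these groups coincide, then $|\hat\theta-\theta^*|=o(\hat r)$. Otherwise $\hat B$ and $B^*$ are disjoint. In either case

$$(r^*-\hat r)/\sigma=\min(y+\ell)-\min y.$$

Letting $T\to\infty$, we are left with a calculation for the Poisson process on the whole line.

The mean number of points $(y',\ell')$ with $y'<y$ or $y'+\ell'<y+t$ is $\nu(1-a)^2b^{-1}e^{by}H(t)$, where

$$H(t)=E\max\{1,e^{b(t-\ell)}\}=e^{bt}\Big\{1-b\int_0^th_{2-a}^{-2}\Big\}=e^{bt}h_a(t)/h_{2-a}(t).$$

The last step uses $\int_0^th_\alpha^{-2}=\sinh(qt)/\{qh_\alpha(t)\}$. Integration over the least level $y$ shows that $\min(y+\ell)-\min y$ exceeds $t$ with probability $P[\ell>t]/H(t)$. This is (2.2). In the same way, the two minima occur at one point with probability

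$$E\frac1{H(\ell)}=\int_0^\infty\frac{2h_{2-a}'-bh_{2-a}}{h_{2-a}^2h_a}\,dt=2\int_0^\infty\frac{h_{2+3a}}{h_{2-a}^2h_a}\,dt.$$

This is less than 1, because $H(t)>1$ for $t>0$. Taking $q^{-1}\tanh qt$ as the variable of integration gives (2.1). ∎

**5. Proof of Theorem 2.** *Part* (a). Put $\Delta=(k^{-1}\log n)^{1/2}$, and define $r_0$ by $nvMr_0^d=k$. For $\epsilon>0$ let $m=\lceil\epsilon/\Delta\rceil$, and let $\rho$ be the radius of the first ball holding $k+m$ observations. We show first that (a) follows if, for every $\epsilon$,

$$P[r^*<\rho]\to1. \tag{5.1}$$

In this step the sample size is fixed. Say that a ball *qualifies at stage $j$* if it holds at least $k+j$ observations, or is centered at an observation and holds at least $k$. Let $B_j$ be the first such ball. Then $B_0=\hat B$, and $B_m=B^*$ when $r^*<\rho$. Let $B_j'$ be defined like $B_j$ after one more observation $X_{n+1}$ is added. For $j\ge1$,

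$$X_{n+1}\in B_{j-1}\cup B_j\quad\text{implies}\quad X_{n+1}\in B_j'.$$

For suppose that $X_{n+1}\notin B_j'$. Then $B_j'$ qualified before the addition, so $B_j'=B_j$ and $X_{n+1}\notin B_j$. If $X_{n+1}$ lay in $B_{j-1}$, that ball would now qualify at stage $j$. It comes no later than $B_j$ in the ordering, so it would equal $B_j'$, a contradiction.

Almost surely no sphere carries more than $d+1$ observations, so $B_j'$ holds at most $k+j+d$ of them. By exchangeability,

$$EF(B_{j-1}\cup B_j)\le P[X_{n+1}\in B_j']\le(k+j+d)/(n+1).$$

On the other hand, $nEF(B_j)\ge k-Ck\Delta$ by (3.1). Subtracting and summing over $j$, we obtain

$$nEF(B_0\setminus B_m)\le m(m+Ck\Delta)\le C\epsilon k+o(k). \tag{5.2}$$

Thus (5.1) implies that $(n/k)F(\hat B\setminus B^*)\to0$ in probability. By (3.1), with high probability $nF(\hat B)\ge k(1-o(1))$ and $\hat r\le r^*\le r_0(1+o(1))$. Since $f\le M$, the volume of $\hat B\cap B^*$ is asymptotic in probability to $vr_0^d$. This proves the reduction. By passing to subsequences, it remains to treat three cases.

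Suppose first that $k\le(\log n)^{2d+2}$, and use the Poisson sample. For fixed large $K$, define $s_1,s_2$ by

$$L^d\Psi(s_1)=1/K,\qquad L^d\Psi(s_2)=K. \tag{5.3}$$

By Lemma 2, $s_1<\hat r\le r^*\le s_2$ except with probability $C/K+o(1)$. By (3.5), $s_2/s_1=1+o(1/L)$. Put $\gamma=(L^d/k)^{1/(2d)}\to0$ and $\eta=\gamma/L$. Taking $x\in G$ as origin and $s_2$ as unit of length, let $\mathcal E_x$ be the event that one of the following occurs.

(i) Some point of $B(0,1/L)$ has no observation within distance $\eta$.

(ii) Two balls of a common radius in $[1-1/L,1]$, with centers in $B(0,2/L)$ at most $\eta$ apart, have counts differing by at least $m/2$.

Since $k\eta^d=\gamma^{-d}$, a covering argument bounds the probability of (i) by $C\gamma^{-d}\exp(-c\gamma^{-d})$. For (ii), divide the possible first centers and radii into $C\gamma^{-d-1}$ sets of diameter at most $\eta$. For each set, all the balls concerned coincide outside a shell $A$ with $\mu(A)\le Ck\eta$, and the two counts differ by at most $2D(A)$. By (3.2) with $t=(k\eta)^{-1/2}$, the probability of (ii) is at most $C\gamma^{-d-1}\exp(-\epsilon\gamma^{-1/2}/4)$. So $P[\mathcal E_x]\to0$ uniformly.

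Suppose that $s_1<\rho\le r^*\le s_2$, and that $B(z,\rho)$ holds $k+m$ points. Then $S_{s_2}(x)\ge k$ for every $x\in B(z,s_2/L)$, and $\mathcal E_x$ also occurs there. For otherwise some ball of radius $\rho$ about an observation would hold more than $k+m/2$ points, hence $k$ in its interior, forcing $r^*<\rho$. By (3.7) and the volume argument of Lemma 2, the supposed event has probability at most

$$CL^d\Psi(s_2)\sup_xP[\mathcal E_x]^{1/2}+o(1)\to0.$$

Since $K$ is arbitrary, (5.1) follows.

For the other two cases, put $\delta=C(n^{-1}\log n)^{1/d}=o(r_0)$, with $C$ large. With high probability, every point in a fixed neighborhood of $\theta$ is within $\delta$ of an observation. Let $\bar f(z,s)$ be the average of $f$ over $B(z,s)$. By (3.1), any ball holding $k+O(k\Delta)$ observations satisfies

$$(s/r_0)^d\bar f(z,s)=M+O(\Delta). \tag{5.4}$$

Suppose that $k>(\log n)^{2d+2}$ and $r_0^2=O(\Delta)$, so that $k\le n^{4/(d+4)+o(1)}$. Let $B(z,\rho)$ be the first ball holding $k+m$ observations. Compare it, through (5.4), with the smallest such ball centered at $\theta$. This gives $\bar f(z,\rho)\ge M-C\Delta$, and hence $|z-\theta|\le C\Delta^{1/2}$. Thus $|\nabla f|\le C\Delta^{1/2}$ on $B(z,2\rho)$.

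Move the center to an observation within $\delta$ of $z$. This changes $nF$ by at most $Ck\delta\Delta^{1/2}$, and the parts gained and lost each have $nF\le Ck\Delta^{2/d}$. By (3.1), the count falls by at most

$$C\Delta^{-1}\{k\delta\Delta^{3/2}+\Delta^{1/d}\log n+\Delta\log n\}.$$

The first term in braces is $k^{1/4}n^{-1/d+o(1)}\to0$. The others tend to 0 because $k>(\log n)^{2d+2}$. So the fall is $o(m)$, and (5.1) holds.

Finally suppose that $\Delta=o(r_0^2)$. Here we prove (a) directly. For a positive definite quadratic form $\Gamma$ and a constant $c_1>0$, Taylor's formula gives

$$\bar f(z,s)=M-\Gamma(z-\theta)-c_1s^2+o(|z-\theta|^2+s^2).$$

If $X$ is an observation within $\delta$ of $\theta$, then $B(X,r_k(X))$ has average $M-c_1r_0^2+o(r_0^2)$. The balls $\hat B$ and $B^*$ are no larger, so by (5.4) their averages are at least $M-c_1r_0^2-o(r_0^2)$. Their centers therefore tend to $\theta$, and their radii are asymptotic to $r_0$. The expansion then puts both centers within $o(r_0)$ of $\theta$. This completes (a).

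*Part* (c). We prove this before (b), using the Poisson sample. Now $K=(L^d/k)^{1/4}\to\infty$. Define $s_1<s_2$ by $L^d\Psi(s_1)=k\Psi(s_2)=K$. By (3.5), $s_2/s_1\to1$. By Lemma 2, $\hat r\le s_1$ and $r^*\le s_2$ with high probability. Write $p_i(x)=p(\lambda(x,s_i))$.

Say that a point $y\in G$ is of the *first kind* if $N(B(y,s_1))\ge k$. Say that an observation $X\in G$ is of the *second kind* if $N(B(X,s_2))\ge k$. For $x\in G$, cover $B(x,4s_2)$ by balls of radius $s_1/L$, with centers $z$ on a lattice of mesh $cs_1/L$. Applying (3.6) once at each radius gives

$$P[N(B(x,s_2))\ge k-1,\ S_{s_1}(z)\ge k-1]\le\frac{Ck}{\lambda(x,s_2)}\min\{p_1(x),\ p_2(x)e^{-cL|z-x|/s_2}\}.$$

Bound the minimum by the geometric mean and sum over $z$. By Mecke's formula and Schwarz's inequality, the expected number of observations of the second kind within $4s_2$ of a point of the first kind is at most

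$$Ck\{\Psi(s_1)\Psi(s_2)\}^{1/2}=C/K\to0. \tag{5.5}$$

Hence $\hat B$ and $B^*$ are disjoint with high probability.

For independence, partition $R^d$ into cubes $Q$ of side $Ks_2$. Averaging over translates shows that, for some such partition, with high probability neither $\hat B$ nor $B^*$ meets a face. Let $U_Q$ be the first ball inside $Q$ holding $k$ points, with center in $G$ and radius at most $s_1$. Define $U_Q^*$ in the same way, with radius at most $s_2$ and center at an observation. Give each a null value if there is no such ball. The pairs $(U_Q,U_Q^*)$ are independent. With high probability $\hat B$ is the first of the $U_Q$, and $B^*$ is the first of the $U_Q^*$.

Let $\alpha_Q$ be the probability that both balls exist, and $\alpha_Q'$ the product of the two separate probabilities. The law of the pair and the product of its marginals have the same marginals, and give masses $\alpha_Q$ and $\alpha_Q'$ to the set where both balls exist. Their total variation distance is therefore at most $2(\alpha_Q+\alpha_Q')$.

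By (3.6), a cube contains a point of the first kind with probability at most $CK^dL^dn^{-1/2}$. The expected number of observations of the second kind is at most $CK$. Use (5.5) at distances up to $4s_2$, and independence at greater distances. This gives

$$\sum_Q(\alpha_Q+\alpha_Q')\le C/K+CK^{d+1}L^dn^{-1/2}\to0.$$

So the law of $(\hat\theta,\theta^*)$ is within $o(1)$ of a product law, and hence of the product of its own marginals.

*Part* (b). By subsequences, Theorem 1 and part (c), we need only consider $d\ge2$ and $k\asymp L^d$. Take $s_1,s_2$ from (5.3), with $K$ fixed so large that $P[s_1<\hat r,\ r^*\le s_2]\ge\frac34$ for large $n$. With $p_i$ as before, (3.4) and (3.5) give $s_2/s_1\to1$ and $p_2\le C_Kp_1$ on $G$. For $x\in G$ and a fixed $R$, define three events.

$\mathcal A_x$: $N(B(x,s_1))\ge k$ and $N(B(x,Rs_2/L))=0$.

$\mathcal F_x$: among balls centered outside $B(x,2s_2)$, none of radius $s_1$ holds $k$ points, but one of radius $s_2$ centered at an observation does.

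$\mathcal D_x$: some observation $X\in B(x,4s_2)$ has $N(B(X,s_2))\ge k$.

On $(\mathcal A_x\cap\mathcal F_x)\setminus\mathcal D_x$ we have $|\hat\theta-x|\le2s_2$, $|\theta^*-x|>4s_2$ and $r^*\le s_2$. The two balls are then disjoint.

The events $\mathcal A_x$ and $\mathcal F_x$ are independent. Mecke's formula gives $P[\mathcal D_x]\le Ckn^{-1/2}$, so $P[\mathcal F_x]\ge\frac12$. Given $N(B(x,s_1))\ge k$, that count is asymptotic to $k$ in probability and the points are uniform. Hence

$$P[\mathcal A_x]\sim p_1(x)\exp(-kR^d/L^d).$$

Mecke's formula and the first two assertions of Lemma 1 give

$$P[\mathcal A_x\cap\mathcal D_x]\le Cp_2(x)\Big\{\exp(-kR^d/L^d)\int_{|w|>R}e^{-c|w|}dw+ke^{-cL}\Big\}.$$

Choose $R$ so that this is at most $\frac14P[\mathcal A_x]$ for all large $n$.

Let $Y$ be the volume of the set of $x\in G$ for which $(\mathcal A_x\cap\mathcal F_x)\setminus\mathcal D_x$ occurs. Then

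$$EY\ge\tfrac14\int_GP[\mathcal A_x]\,dx\ge c_{K,R}(s_1/L)^d.$$

Also $Y\le Z$, with $Z$ taken at radius $s_1$, so $EY^2\le C(s_1/L)^{2d}$ by (3.9). Therefore $P[Y>0]\ge(EY)^2/EY^2$ is bounded away from 0. This proves (b). ∎

**6. Acknowledgment.** The use of cells of relative size $1/L$ follows Pickands's method [12] for Gaussian maxima. Bounds related to (3.6) appear in the study of maximum degrees [10]. Piterbarg [13] showed that the maxima of a stationary Gaussian process over an interval and over a grid pass from asymptotic independence to coincidence as the grid is refined, which is the pattern of Theorem 2. The argument for (5.2) was suggested by Gaussian integration by parts, as used in [3].
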